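# Fourier lines without logarithmic factors: the optimal number of overlapping blocks for non-uniform ℓ¹ recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bigot, Boyer and Weiss showed that $O(s\ln^2 n)$ random parallel lines of the 2D Fourier domain recover an $s$-sparse image with $n$ pixels and random signs. They proposed overlapping blocks as a way to go further. We determine, up to a constant, how far this can go. For any fixed support of size $s$, a random pattern of $O(\sqrt s)$ lines, chosen without knowing the support, gives exact and stable ℓ¹ recovery with any prescribed constant probability. There is no logarithmic factor, no dependence on $n$ and no assumption on the signs. Conversely, every choice of lines needs order $\sqrt s$ of them on some support, even with random signs and no noise. In a fixed dimension $d$, the optimal number of $k$-dimensional flats has order $s^{1-k/d}$, for all $1\le k<d$ and $1\le s\le n$. Our lines are not drawn independently. We show that i.i.d. lines lose a factor $\ln s$, whatever the drawing probability, if all vectors on the support must be recovered.**

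Key-words: compressed sensing, overlapping blocks, continuous trajectories, lower bounds, ℓ¹ minimization, Szemerédi–Trotter theorem.

## I. Introduction

In magnetic resonance imaging (MRI), the acquisition time depends on the number of lines traversed in the Fourier domain more than on the number of samples. Bigot, Boyer and Weiss [1] model this constraint by drawing blocks of rows of an orthogonal matrix. For parallel lines of the 2D Fourier matrix, they obtain non-uniform recovery from $O(s\ln^2(n/\varepsilon))$ blocks, and they close by suggesting overlapping blocks. We ask how many blocks are needed once all lines are allowed.

Later work reduced the bound for parallel lines to $O(s\ln n\,\ln(1/\varepsilon))$ and showed that order $\min(s,\sqrt n)$ such lines are necessary [2]. The support-dependent bounds of [3], [4] cover more general blocks, but contain a factor $\ln n$. For total variation with Cartesian lines, Poon [5] removes this factor under a separation condition. Another approach joins independent samples by a travelling salesman path [6]. With the $O(s\ln n)$ samples of [7], on a grid of side $N$ in dimension $d$, this gives a path of length $O(N(s\ln n)^{1-1/d})$. Finally, $s$ point masses in the plane are algebraically determined by Fourier samples on a hyperbolic cross [8]. That set lies on $O(\sqrt s)$ lines, but the result gives neither convex recovery nor stability.

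The exponent $1-1/d$ is thus already visible in the literature. We prove that stable ℓ¹ recovery on any fixed support attains it with no logarithm, and that this order is optimal. To our knowledge, this is the first such bound that does not grow with the resolution.

The usual factor $\ln n$ comes from a union bound over the pixels outside the support. We avoid it by letting the estimate fail at some of these pixels. The Szemerédi–Trotter theorem [9] shows that their number is a small fraction of $s$, however large the image is. They can then be treated as a new and smaller support.

Several ingredients are borrowed. Lines with random slopes serve as hash functions in sparse Fourier algorithms [10]. Stages of geometrically decreasing sparsity appear in [11]. Null space inequalities are derived from collision counts in [12]. Our main lower bound is a density argument in the spirit of Landau [13], whose ideas were applied to trajectories in [14].

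## II. Problem setting

### A. Notation

Fix $d\ge2$. The letters $c,C,C_1,C_2$ denote positive constants depending only on $d$, and $c,C$ may change from line to line. Let $n=N^d$ and $I_N=\{0,\dots,N-1\}^d$, identified with $(\mathbb Z/N\mathbb Z)^d$ when convenient. Write $e(t)=\exp(2\pi \mathrm i t)$ and

$$\hat x(\omega)=\sum_{p\in I_N}x(p)\,e(-\langle\omega,p\rangle/N),\qquad \omega\in I_N .$$

The vector $x_S$ equals $x$ on $S$ and zero elsewhere.

The *pixel* of $\omega$ is the open cube $\omega+(-\frac12,\frac12)^d$. For $E\subset\mathbb R^d$, let $\Omega(E)$ be the set of $\omega\in I_N$ whose pixel meets $E$. A *$k$-block* is a set $\Omega(E)$ with $E$ an affine subspace of dimension $k$. A $1$-block is thus a digital line, and contains at most $dN$ frequencies. Blocks may overlap.

### B. The sampling strategy

A sublattice $\Lambda\subset\mathbb Z^d$ is *primitive* if $\Lambda=\mathbb Z^d\cap\operatorname{span}\Lambda$. We write $\det\Lambda$ for its covolume in its span, with $\det\{0\}=1$, and set

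$$T_\Lambda=\{\xi\in\mathbb R^d:\ \langle\xi,p\rangle\in\mathbb Z\ \text{ for all }p\in\Lambda\}.$$

If $\Lambda$ has rank $d-k$, this is a $\mathbb Z^d$-periodic union of parallel affine subspaces of dimension $k$. We draw a finite family $\mathcal F$ of such lattices and sample

$$\Omega=\Omega(N\Gamma),\qquad \Gamma=\bigcup_{\Lambda\in\mathcal F}T_\Lambda. \tag{1}$$

The law of $\mathcal F$ is given in Appendix A. For $d=2$ and a fixed success probability, stage $i=0,1,\dots$ draws $O(2^i)$ primitive vectors $v$ of length $O(4^{-i}\sqrt s)$. Each of them contributes the $O(|v|)$ parallel lines $\langle v,\omega\rangle\in N\mathbb Z$ that cross the grid.

### C. Minimization problem

Given data $y$ with $|y(\omega)-\hat x(\omega)|\le\eta$ on $\Omega$, we solve

$$\min_{z\in\mathbb C^{I_N}}\|z\|_1\quad\text{subject to}\quad \max_{\omega\in\Omega}|\hat z(\omega)-y(\omega)|\le\eta. \tag{2}$$

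For $\eta=0$, this is the problem studied in [1].

## III. A sharp non-uniform recovery result

The number of blocks in (1) is governed by the following quantity.

**Definition III.1.** The *weight* of $\mathcal F$ is $W(\mathcal F)=\sum_{\Lambda\in\mathcal F}\det\Lambda$.

**Theorem III.2.** *Let $1\le k<d$, $s\ge1$ and $0<\varepsilon\le1/2$. There is a random family $\mathcal F$, whose law depends only on $(d,k,s,\varepsilon)$, with the following properties for every $N$.*

1. *The set $\Omega$ in (1) is always a union of $m$ $k$-blocks, where*
$$m\le C\,W(\mathcal F),\qquad W(\mathcal F)\le C\,s^{1-k/d}\ln(1/\varepsilon).$$

2. *For each $S\subset I_N$ with $\sharp S\le s$, with probability at least $1-\varepsilon$,*
$$\|h_S\|_1\le\tfrac14\|h\|_1+10^d\sqrt s\,\max_\Omega|\hat h|\qquad\text{for all }h\in\mathbb C^{I_N}. \tag{3}$$

*When (3) holds, for every $x$ and every admissible $y$, each solution $x^\star$ of (2) satisfies*

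$$\|x^\star-x\|_1\le4\|x_{S^c}\|_1+C\sqrt s\,\eta. \tag{4}$$

*In particular, for $\eta=0$, all vectors supported on $S$ are recovered exactly.*

The converse holds in the random sign model of [1]. For an integer $1\le s\le n$, set

$$D=\lfloor s^{1/d}\rfloor,\qquad Q=\{0,\dots,D-1\}^d .$$

**Theorem III.3.** *Let $x$ have support $S\supset Q$, with independent signs that are uniform on $\{-1,1\}$ or on the unit circle. Let $E$ be deterministic, or random and independent of the signs. Take $\Omega=\Omega(E)$ and $\eta=0$.*

1. *If $E$ is a union of at most $m$ affine subspaces of dimension $k$, then*
$$\mathbb P\big(x\text{ solves (2)}\big)\le C\,m/s^{1-k/d}.$$

2. *If $E$ is a union of at most $m$ rectifiable curves of total length at most $L$, then*
$$\mathbb P\big(x\text{ solves (2)}\big)\le C\Big(\frac ms+\frac{L}{Ns^{1-1/d}}\Big).$$

Hence, for all $1\le s\le n$, the least number of $k$-blocks that gives success probability $1/2$ on each support of size $s$ lies between $cs^{1-k/d}$ and $Cs^{1-k/d}$.

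The blocks in Theorem III.2 come in parallel families. Some dependence of this kind is needed for a guarantee that covers all signs.

**Proposition III.4.** *Let $1\le k<d$ and $C\le s\le n$. Let $\Omega$ be the union of $m$ i.i.d. $k$-blocks, drawn from any probability $\Pi$. If $m\le c\,s^{1-k/d}\ln s$, then with probability at least $1/2$ some vector supported on $Q$ is not a solution of its own problem (2) with $\eta=0$.*

The proofs are in Appendices A, B and C.

**Remark:** As in [1], the support is fixed before the blocks are drawn. We do not claim that one pattern works for all supports at once. The constants are large and have not been optimized.

## IV. Discussion and examples

In this section, $\varepsilon$ is a fixed constant.

### A. 2D and 3D Fourier matrices

In 2D, the $O(s\ln^2 n)$ lines of [1] can be replaced by $O(\sqrt s)$ lines, and by no smaller order. In 3D, the optimal orders are $s^{2/3}$ lines or $s^{1/3}$ planes.

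With lines, the number of samples is $O(Ns^{1-1/d})$. For $s\le c_\varepsilon n$, this is at most $n/2$. A sparsity proportional to $n$ is therefore recoverable on any fixed support. For comparison, [15] obtains linear sparsity for general bounded unitary matrices, but on uniformly random supports.

### B. Continuous trajectories

Take $k=1$ and join the $m$ chords end to end. This gives one polygonal path of length $O(Ns^{1-1/d})$ that meets every pixel of $\Omega$. By Theorem III.3, no rectifiable curve has a smaller order of length, once $s$ exceeds a constant. So the factor $(\ln n)^{1-1/d}$ in the travelling salesman bound can be removed, and curved trajectories gain at most a constant over straight lines.

### C. The infinite lattice and discrete X-rays

The family $\mathcal F$ does not depend on $N$, and inequality (8) below holds on all of $\ell^1(\mathbb Z^d)$. For $d=2$, knowing a Fourier transform on $T_{\mathbb Zv}$ amounts to knowing all line sums in the direction $v$.

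Thus, with probability $1-\varepsilon$, any fixed $s$-sparse sequence on $\mathbb Z^2$ is the unique ℓ¹ minimizer given its line sums in random directions satisfying $\sum|v|=O(\sqrt s)$. Katz's criterion [16] requires the same order to determine an image on a known square of $s$ pixels. Up to a constant, an unknown set of $s$ points of arbitrary diameter costs no more than that square.

### D. Total variation and Haar wavelets

Let $\partial_t$ be the periodic difference in coordinate $t$. If $\hat h$ vanishes on $\Omega$, so does $\widehat{\partial_th}$, and (3) applies to $\partial_th$.

Suppose that the gradient of $x$ is supported on a fixed set of $s$ pixels. On the event (3), the argument for (4) shows that any minimizer of $\sum_t\|\partial_tz\|_1$ under the noise-free constraints has the same gradient as $x$. Since $0\in\Omega$, it equals $x$.

Similarly, let $d=2$, let $N$ be a power of two, and let $x$ be a fixed image with $s$ nonzero Haar coefficients. Then $\partial_1\partial_2x$ is $9s$-sparse. Add the two frequency axes to the pattern for sparsity $9s$. Minimizing $\|\partial_1\partial_2z\|_1$ then recovers $x$ from $O(\sqrt s)$ lines with probability $1-\varepsilon$. This decoder differs from ℓ¹ minimization of the wavelet coefficients.

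## V. Conclusion

For non-uniform ℓ¹ recovery from the Fourier matrix in a fixed dimension, the optimal number of overlapping $k$-blocks has order $s^{1-k/d}$ at every resolution. Two questions remain. We do not know whether a single pattern of this size can recover all $s$-sparse vectors. We also do not know whether i.i.d. lines can attain it when the signs are random.

## Appendix A. Proof of Theorem III.2

We first work on the infinite lattice, and then pass to the grid.

Let $\Lambda$ be primitive of rank $j$. Identify $G_\Lambda=\mathbb Z^d/\Lambda$ with the orthogonal projection of $\mathbb Z^d$ onto $(\operatorname{span}\Lambda)^\perp$. This is a lattice of rank $\nu=d-j$ and covolume $1/\det\Lambda$. Its dual group is $T_\Lambda/\mathbb Z^d$. For $h\in\ell^1(G_\Lambda)$ and $\xi\in T_\Lambda$, we write

$$\hat h(\xi)=\sum_{p\in\mathbb Z^d/\Lambda} h(p)\,e(-\langle\xi,p\rangle).$$

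Let $v\in G_\Lambda$ be primitive, that is, not a proper multiple of a lattice vector. The preimage $\Lambda_v\subset\mathbb Z^d$ of $\mathbb Zv$ is primitive of rank $j+1$, and

$$\det\Lambda_v=|v|\det\Lambda,\qquad G_{\Lambda_v}\simeq G_\Lambda/\mathbb Zv .$$

Define the line sums $R_vh(p+\mathbb Zv)=\sum_{t\in\mathbb Z}h(p+tv)$, and write $R_vS$ for the image of a set $S$ in the quotient. Then

$$\|R_vh\|_1\le\|h\|_1,\qquad \widehat{R_vh}=\hat h\ \text{ on }T_{\Lambda_v}. \tag{5}$$

### A. Short directions

**Lemma A.1.** *Let $\nu\ge2$ and $\Delta=\det\Lambda$. For every integer $M\ge1$, the lattice $G_\Lambda$ contains $M$ pairwise non-parallel primitive vectors of length at most $C\max(1,(M/\Delta)^{1/\nu})$.*

*Proof.* The lattice $G_\Lambda$ is generated by vectors of length at most one. A reduced basis [17] therefore satisfies $|b_l|\le C$ and $\prod_l|b_l|\le C/\Delta$.

For $\rho\ge1$, consider the vectors $\sum_lt_lb_l$ with $1\le t_l\le\lceil\rho/|b_l|\rceil$ and $\gcd(t_1,t_2)=1$. They are primitive, pairwise non-parallel and of length at most $C\rho$. The proportion of coprime pairs $(t_1,t_2)$ is at least $1-\sum_{u\ge2}u^{-2}>1/3$. There are thus at least $c\rho^\nu\Delta$ such vectors. Take $\rho=C\max(1,(M/\Delta)^{1/\nu})$. ∎

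### B. Replacing the support by a smaller one

We use the Szemerédi–Trotter theorem [9] in the following form. Given at most $J$ lines in the real plane and $t\ge2$, at most $C(J^2/t^3+J/t)$ points lie on $t$ or more of them. A generic projection extends this bound to any Euclidean space.

**Lemma A.2.** *Let $s\ge1$ be real, and let $r\ge4$ and $M\ge r^2s$ be integers. Let $V\subset G_\Lambda$ consist of $M$ pairwise non-parallel primitive vectors. Draw $v_1,\dots,v_r$ from $V$, uniformly without replacement. For each $S\subset G_\Lambda$ with $\sharp S\le s$, there is a finite set $S'$, determined by $S$ and the $v_l$, such that*

$$\mathbb E\,\sharp S'\le C\,r^2s^2/M$$

*and, for all $h\in\ell^1(G_\Lambda)$,*

$$\|h_S\|_1\le\frac3r\|h\|_1+\|h_{S'}\|_1+\frac1r\sum_{l=1}^r\big\|(R_{v_l}h)_{R_{v_l}S}\big\|_1 . \tag{6}$$

*Proof.* Let $S'_1$ be the set of $q\in S$ such that some line $q+\mathbb Zv_l$ contains another point of $S$. Let $S'_2$ be the set of $p\notin S$ such that $p+\mathbb Zv_l$ meets $S$ for at least four indices $l$. The set $S_2'$ is finite, because two non-parallel lines meet at most once. Put $S'=S'_1\cup S'_2$.

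For $q\in S\setminus S'_1$ and each $l$,

$$|h(q)|\le|R_{v_l}h(q+\mathbb Zv_l)|+\sum_{p\in q+\mathbb Zv_l,\ p\ne q}|h(p)| .$$

The points $p$ in this sum lie outside $S$. For fixed $l$, distinct points $q$ give disjoint lines. Sum over $q$ and average over $l$. The coefficient of $|h(p)|$ is at most $1$ on $S'_2$ and at most $3/r$ elsewhere. Adding $\|h_{S'_1}\|_1$ gives (6).

A nonzero difference of two points is parallel to at most one vector of $V$, and that vector is drawn with probability $r/M$. Hence $\mathbb E\,\sharp S'_1\le rs^2/M$.

For $p\notin S$, let $a(p)$ be the number of $v\in V$ such that $p+\mathbb Zv$ meets $S$. Different directions reach different points of $S$, so $a(p)\le s$. Moreover,

$$\mathbb P(p\in S'_2)\le\binom{a(p)}4\Big(\frac rM\Big)^4 .$$

Apply Szemerédi–Trotter to the lines $q+\mathbb Rv$ with $q\in S$ and $v\in V$, of which there are at most $sM$. This gives

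$$\sum_{p:\,a(p)\ge4}a(p)^4\le C\sum_{2\le t\le s}t^3\Big(\frac{s^2M^2}{t^3}+\frac{sM}t\Big)\le C(s^3M^2+s^4M)\le Cs^3M^2 .$$

Therefore $\mathbb E\,\sharp S'_2\le Cr^4s^3/M^2\le Cr^2s^2/M$. ∎

### C. Construction of the family

**Proposition A.3.** *For each $0\le j\le d-k$, there is a constant $a_j\ge0$, depending only on $d,k,j$, with the following property. Let $\Lambda$ be primitive of rank $j$. Let $K,s\ge1$ be real numbers with $\det\Lambda\le K^j$ and $s\le K^d$, and let $0<\delta\le1/2$. Then there is a random nonempty finite family $\mathcal F$ of primitive lattices of rank $d-k$ containing $\Lambda$ such that:*

1. *$W(\mathcal F)\le\delta^{-a_j}K^{d-k}$ always holds.*

2. *For each $S\subset G_\Lambda$ with $\sharp S\le s$, there is a random variable $\kappa\ge0$ with $\mathbb E\kappa\le\delta$ such that, with $\Gamma$ as in (1),*
$$\|h_S\|_1\le\kappa\|h\|_1+2^{d-k-j}\sqrt s\,\sup_\Gamma|\hat h|\qquad\text{for all }h\in\ell^1(G_\Lambda). \tag{7}$$

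*Proof.* We use downward induction on $j$. If $j=d-k$, take $\mathcal F=\{\Lambda\}$, $a_j=0$ and $\kappa=0$. Parseval's identity gives

$$\|h_S\|_1\le\sqrt s\,\|h\|_2\le\sqrt s\,\sup_{T_\Lambda}|\hat h|.$$

Now let $j<d-k$, so that $\nu=d-j\ge2$.

*Parameters.* Put $b=1+a_{j+1}+3(d-k)$ and $\theta=2^{-b-1}$. For $i\ge0$, define

$$\delta_i=\frac{\delta}{6\cdot2^i},\qquad r_i=\Big\lceil\frac3{\delta_i}\Big\rceil,\qquad s_i=\theta^{d^2i}s,\qquad \lambda_i=C_1\theta^{-d^2}\delta_i^{-3},\qquad M_i=\lceil\lambda_is_i\rceil .$$

Only the finitely many stages $i$ with $s_i\ge1$ are used. Note that $4\le r_i\le4/\delta_i$. For $C_1$ large enough, Lemma A.2 applies with $(s_i,r_i,M_i)$ and gives $\mathbb E\,\sharp S'\le\delta_is_{i+1}$.

Let $V_i$ be a set of $M_i$ vectors given by Lemma A.1. Since $K\ge s_i^{1/d}$, we have $s_i/K^j\le s_i^{\nu/d}$. For $v\in V_i$, it follows that

$$\det\Lambda_v\le C\max\big(\Delta,\ \Delta^{1-1/\nu}M_i^{1/\nu}\big)\le CK^j\max\big(1,(M_i/K^j)^{1/\nu}\big)\le C_2\lambda_iK^js_i^{1/d},$$

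where we may take $C_2\ge1$. Set $K_i=C_2\lambda_i\theta^iK$. Using $s_i^{1/d}\le\theta^{di}K$ and $j+1\le d$, we obtain

$$\det\Lambda_v\le K_i^{\,j+1},\qquad 1\le s_i\le K_i^{\,d}.$$

*Drawing.* Independently for each $i$, draw $v_{i,1},\dots,v_{i,r_i}$ from $V_i$ without replacement. Given these vectors, draw independent families $\mathcal F_{i,l}$ from the induction hypothesis, with parameters $(\Lambda_{v_{i,l}},K_i,s_i,\delta_i)$. Let $\mathcal F$ be their union. This construction does not involve $S$.

*Weight.* By the choice of $b$ and $\theta$,

$$W(\mathcal F)\le\sum_ir_i\,\delta_i^{-a_{j+1}}K_i^{d-k}\le CK^{d-k}\sum_i\delta_i^{-b}\theta^i\le C\delta^{-b}K^{d-k}.$$

Since $\delta\le1/2$, this is at most $\delta^{-a_j}K^{d-k}$ for a suitable $a_j$.

*Inequality.* Set $S_0=S$. Suppose that $S_i$ is determined by the vectors of the earlier stages and that $\sharp S_i\le s_i$. Let $S'_i$ be given by Lemma A.2 at stage $i$. If $\sharp S'_i\le s_{i+1}$, put $S_{i+1}=S'_i$. Otherwise, say that stage $i$ *overflows* and put $S_{i+1}=\emptyset$.

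By Markov's inequality, stage $i$ overflows with probability at most $\delta_i$. The set produced by the last stage has cardinality less than one, so it is empty.

Conditionally on all the vectors $v_{i,l}$, the set $R_{v_{i,l}}S_i$ is fixed and has at most $s_i$ points. The induction hypothesis and (5) give variables $\kappa_{i,l}$, of conditional mean at most $\delta_i$, such that for all $h$,

$$\big\|(R_{v_{i,l}}h)_{R_{v_{i,l}}S_i}\big\|_1\le\kappa_{i,l}\|h\|_1+2^{d-k-j-1}\sqrt{s_i}\,\sup_\Gamma|\hat h| .$$

Define

$$\kappa=\mathbf 1_{\{\text{some stage overflows}\}}+\sum_i\Big(\frac3{r_i}+\frac1{r_i}\sum_l\kappa_{i,l}\Big).$$

If some stage overflows, then $\kappa\ge1$ and (7) is trivial. Otherwise, (7) follows by chaining (6) over the stages, since $\sum_i\sqrt{s_i}\le2\sqrt s$. Finally, $\mathbb E\kappa\le3\sum_i\delta_i\le\delta$. ∎

Apply the proposition with $\Lambda=\{0\}$, $K=s^{1/d}$ and $\delta=5^{-d}/8$. By Markov's inequality, $\kappa\le2\delta$ with probability at least $1/2$. From now on, let $\mathcal F$ be the union of $\lceil\log_2(1/\varepsilon)\rceil$ independent copies of this family. Its weight is at most $Cs^{1-k/d}\ln(1/\varepsilon)$. For each $S\subset\mathbb Z^d$ with $\sharp S\le s$, with probability at least $1-\varepsilon$,

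$$\|g_S\|_1\le\frac{5^{-d}}4\|g\|_1+2^d\sqrt s\,\sup_\Gamma|\hat g|\qquad\text{for all }g\in\ell^1(\mathbb Z^d). \tag{8}$$

### D. Passing to the finite grid

*Number of blocks.* For $\Lambda\in\mathcal F$, we have $T_\Lambda=\Lambda^*+(\operatorname{span}\Lambda)^\perp$, where $\Lambda^*$ is the dual lattice of $\Lambda$ in its span. This lattice has covolume $1/\det\Lambda$. It contains the projection of $\mathbb Z^d$, so its covering radius is at most $\sqrt d/2$.

Comparing volumes of Voronoi cells shows that a ball of radius $\sqrt d/2$ contains at most $C\det\Lambda$ points of $\Lambda^*$. Hence at most $C\det\Lambda$ of the subspaces forming $NT_\Lambda$ meet the cube $(-\frac12,N-\frac12)^d$. This proves part 1.

*Proof of (3).* With $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$, let

$$\psi(p)=\prod_{t=1}^d\operatorname{sinc}^2\Big(\frac{p_t}{2N}\Big),\qquad \Psi(\xi)=\prod_{t=1}^d2N\,(1-2N|\xi_t|)_+ .$$

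The function $\Psi$ is the Fourier transform of $\psi$ on $\mathbb R^d$. We have $\psi\ge(4/\pi^2)^d$ on $I_N$, and Poisson summation gives $\sum_{z\in\mathbb Z^d}\psi(p+Nz)=2^d$.

Extend $h$ and $\hat h$ periodically, and put $g=h\psi\in\ell^1(\mathbb Z^d)$. Then

$$\|g\|_1=2^d\|h\|_1,\qquad \hat g(\xi)=N^{-d}\sum_{\omega\in\mathbb Z^d}\hat h(\omega)\,\Psi(\xi-\omega/N).$$

At most one term of the last sum is nonzero, namely the one whose pixel contains $N\xi$. If $\xi\in\Gamma$, this $\omega$ belongs to $\Omega$ modulo $N$. Therefore $\sup_\Gamma|\hat g|\le2^d\max_\Omega|\hat h|$, and (8) yields

$$\|h_S\|_1\le\Big(\frac{\pi^2}4\Big)^d\|g_S\|_1\le\frac14\Big(\frac{\pi^2}{10}\Big)^d\|h\|_1+\pi^{2d}\sqrt s\,\max_\Omega|\hat h| .$$

Since $\pi^2<10$, this implies (3).

*Proof of (4).* Let $h=x^\star-x$. Since $x$ is feasible, $\|x^\star\|_1\le\|x\|_1$. The triangle inequality then gives $\|h\|_1\le2\|h_S\|_1+2\|x_{S^c}\|_1$. Also, $\max_\Omega|\hat h|\le2\eta$. Inserting (3) gives (4). ∎

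## Appendix B. Proof of Theorem III.3

Condition on $E$. Put

$$b=\Big\lfloor \frac N{6dD}\Big\rfloor,\qquad B=\{-b,\dots,b\}^d,\qquad \varphi(p)=\frac1{\sharp B}\sum_{\omega\in B}e(\langle\omega,p\rangle/N).$$

The function $\varphi$ is real. For $p\in Q$ and $\omega\in B$, we have $|\langle\omega,p\rangle|/N\le1/6$, so $\varphi\ge1/2$ on $Q$. The elements of $B$ are distinct modulo $N$, so

$$\|\varphi\|_2^2=n/\sharp B\le(6dD)^d .$$

Let $\sigma$ equal the sign of $x$ on $Q$ and zero elsewhere. Let $P$ be the orthogonal projection onto the vectors whose spectrum lies in $\Omega+B$ modulo $N$.

Suppose that $x$ solves (2). The optimality condition provides a vector $u$ with spectrum in $\Omega$ such that $\|u\|_\infty\le1$ and $u=\sigma$ on $Q$. The product $u\varphi$ has spectrum in $\Omega+B$. Hence

$$\frac{D^d}2\le\langle u\varphi,\sigma\rangle=\langle u\varphi,P\sigma\rangle\le(6dD)^{d/2}\|P\sigma\|_2 .$$

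The signs are independent and centred, and every diagonal entry of $P$ equals $\sharp(\Omega+B)/n$. Thus $\mathbb E\|P\sigma\|_2^2=D^d\,\sharp(\Omega+B)/n$. By Markov's inequality,

$$\mathbb P\big(x\text{ solves (2)}\big)\le4(6d)^d\,\frac{\sharp(\Omega+B)}n .$$

Let $\rho=N/D$, so that $\rho\ge\max(1,b)$. If $J$ balls of radius $\rho$ cover $E\cap(-\frac12,N-\frac12)^d$, then $\sharp(\Omega+B)\le CJ\rho^d$. The probability is then at most $CJ/D^d$.

For $m$ affine subspaces of dimension $k$, we can take $J\le CmD^k$. For $m$ curves of total length $L$, we can take $J\le m+L/\rho$. Both claims follow, since $D\ge s^{1/d}/2$. ∎

## Appendix C. Proof of Proposition III.4

We show that independent blocks leave a large hole in the frequency domain.

Let $b=\lceil8dN/D\rceil$. For $D$ large enough, $I_N$ contains at least $cD^d$ disjoint boxes, each with $2b+1$ frequencies per side. By the covering used in Appendix B, a $k$-block meets at most $CD^k$ of these boxes.

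Let $p_\alpha$ be the probability that one block meets the box $\alpha$, and let $p_{\alpha\beta}$ be the probability that it meets both $\alpha$ and $\beta$. Then

$$\sum_\alpha p_\alpha\le CD^k,\qquad\sum_{\alpha,\beta}p_{\alpha\beta}\le CD^{2k}.$$

At least half of the boxes therefore have $p_\alpha\le CD^{k-d}\le1/2$. Let $Z$ count those among them that $\Omega$ misses. If the constant in the hypothesis on $m$ is small enough, each is missed with probability

$$(1-p_\alpha)^m\ge\exp(-2mp_\alpha)\ge D^{-1/4}.$$

Hence $\mathbb EZ\ge cD^{d-1/4}$. The covariance of the events that $\alpha$ and $\beta$ are missed equals

$$(1-p_\alpha-p_\beta+p_{\alpha\beta})^m-\big((1-p_\alpha)(1-p_\beta)\big)^m\le m\,p_{\alpha\beta}.$$

So $\operatorname{Var}Z\le CmD^{2k}\le CD^{d+k}\ln D$. Since $k\le d-1$, Chebyshev's inequality gives

$$\mathbb P(Z=0)\le CD^{-1/2}\ln D\le1/2$$

for $D$ large enough.

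Suppose that $\Omega$ misses the box with centre $\omega_0$. Consider the Fejér kernel on $\mathbb Z/N\mathbb Z$,

$$F(u)=\sum_{|w|\le b}\Big(1-\frac{|w|}{b+1}\Big)e(wu/N).$$

It is nonnegative, sums to $N$, and satisfies $F(u)\le N^2/(4bu^2)$ for $0<|u|\le N/2$. Let $T=\lfloor(D-1)/2\rfloor\ge D/4$. The mass of $F$ outside $\{-T,\dots,T\}$ is at most $N^2/(2bT)\le N/(4d)$.

Define

$$h(p)=e(\langle\omega_0,p\rangle/N)\prod_{t=1}^dF(p_t-T).$$

Its spectrum lies in the missed box, and $\|h_Q\|_1\ge\frac34\|h\|_1$. The vectors $h_Q$ and $-h_{Q^c}$ therefore have the same data on $\Omega$, and the second has smaller ℓ¹ norm. So $x=h_Q$ does not solve (2). ∎
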